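# Sharp Growth Conditions for the Two Adaptive Step Sizes of an Inertial Relaxed CQ Algorithm, with an Application to Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial relaxed CQ algorithm of Suebcharoen et al. lets its two adaptive step sizes increase, provided that the permitted increases are summable. We prove that, for every admissible choice of the other parameters, summability is necessary and sufficient for convergence on all consistent split feasibility problems. If the step sizes stay bounded, however, the viscosity term compensates for nonsummable growth. For viscosity weights $\alpha_n$, averaging weights tending to $\gamma$, and growth factors $1+a\alpha_n$ and $1+a^*\alpha_n$, the threshold is the line $\kappa(\gamma\delta)a+\kappa(\gamma\mu)a^*=1-\varrho$. Here $\delta,\mu$ are the step size constants, $\varrho$ is the contraction constant, and $\kappa$ is given by the inverse of the binary entropy function. Strong convergence holds below the line, and there are divergent finite-dimensional examples above it. For consistent LASSO recovery problems and bounded step sizes, any growth factors tending to one are admissible.

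**Keywords:** split feasibility problem; CQ algorithm; adaptive step size; counterexample; sharp threshold; signal recovery problem

**MSC:** 47J25; 65K05; 65K10

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $c:X\to\mathbb R$ and $q:Y\to\mathbb R$ be continuous convex functions. Put $C=\{c\le0\}$ and $Q=\{q\le0\}$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega=\{x\in C: Ax\in Q\}.$$

Byrne's CQ algorithm [2] requires projections onto $C$ and $Q$. Yang [3] replaced these sets by their linearizations at the current point $\omega_n$:

$$C_n=\{x: c(\omega_n)+\langle\xi_n,x-\omega_n\rangle\le0\},\qquad Q_n=\{y: q(A\omega_n)+\langle\eta_n,y-A\omega_n\rangle\le0\},\tag{1}$$

where $\xi_n\in\partial c(\omega_n)$ and $\eta_n\in\partial q(A\omega_n)$. The resulting method takes gradient steps for

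$$f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2,\qquad \nabla f_n=A^*(I-P_{Q_n})A.\tag{2}$$

López et al. [4] avoided the use of $\|A\|$ by taking a Polyak-type step size proportional to $f_n/\|\nabla f_n\|^2$. Ma and Liu [5] later used this quotient with a delay of one iteration:

$$\tau_{n+1}=\min\left\{\frac{2\delta f_n(\omega_n)}{\|\nabla f_n(\omega_n)\|^2},\ \phi_n\tau_n+\psi_n\right\},\qquad \phi_n\ge1,\quad\psi_n\ge0.\tag{3}$$

They proved strong convergence of a Halpern-type scheme when $\delta\in(0,1]$ and $\sum(\phi_n-1+\psi_n)<\infty$. Summable increments had been used for variational inequalities by Liu and Yang [6].

In 2024, Suebcharoen et al. [7] introduced the inertial viscosity-type CQ algorithm (IVTCQA). Like the gradient-CQ method [8], it takes two gradient steps per iteration. Each step has its own rule of the form (3), with constants $\delta,\mu\in(0,2)$, and strong convergence is proved when the growth permitted by both rules is summable. We know of no convergence theorem for the rule (3) on the SFP without summability, and of no earlier proof that summability is needed.

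Related rules point in both directions. Malitsky and Mishchenko [9] obtain convergence with nonsummable growth for a different step size rule. On the other hand, projected Barzilai–Borwein iterations, which also use delayed information, can cycle [10]. Recently, Xu [11] studied the delayed quotient in (3), without a growth restriction, for linear systems, and analyzed a model with two singular values. None of these results treats the changing functions $f_n$ or a viscosity term.

In this article, we determine how far the growth condition of [7] can be weakened.

- For the algorithm as published, it cannot be weakened at all. Whenever it fails, there is a problem with $X=\mathbb R$ and $Y=\mathbb R^2$ on which the iterates are unbounded (Theorem 2).
- If the step sizes are bounded, for instance by an arbitrary ceiling, growth of the order of the viscosity weights is admissible (Theorem 1). When the averaging weights converge, the constants are exact (Theorem 3). The costs of the two step sizes add up, although the two gradient steps are parallel.
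- For bounded step sizes and polyhedral problems with a nonempty bounded solution set, it suffices that the permitted growth tends to zero (Theorem 4). This covers the consistent case of the signal recovery model of [7]. No constant growth factor greater than one is admissible throughout the polyhedral class (Example 1).

Section 2 contains the auxiliary results, Section 3 proves Theorems 1–3, and Section 4 treats signal recovery.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. Recall that $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, and that the projection onto a nonempty closed convex set $S$ satisfies

$$\langle x-P_Sx,\ r-P_Sx\rangle\le0\quad\text{for all } r\in S.\tag{4}$$

**Definition 1.** For $t\in(0,1]$, let $\kappa(t)=1$. For $t\in(1,2)$, let $\kappa(t)=1/\theta$, where $\theta\in(\frac12,1)$ is the unique solution of

$$-\theta\log\theta-(1-\theta)\log(1-\theta)=\log t.$$

The function $\kappa:(0,2)\to[1,2)$ is continuous and nondecreasing.

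**Definition 2.** Fix $\{\alpha_n\}\subset(0,1)$ with $\sum\alpha_n=\infty$. The *density* of a nonnegative sequence $\{v_n\}$ is

$$\operatorname{dens}(v_n)=\inf\Big\{a\ge0:\ \sup_{m\le n}\sum_{i=m}^n(v_i-a\alpha_i)<\infty\Big\}\in[0,\infty].$$

The density is monotone, subadditive and positively homogeneous. It vanishes on summable sequences, and it equals $a$ if $v_n/\alpha_n\to a$.

**Lemma 1.** *Let $S,S'$ be closed convex sets containing $r$. Let $\Lambda\ge0$, $\gamma\in(0,1]$ and $z=x-\Lambda(x-P_Sx)$. Then*

$$\|(1-\gamma)x+\gamma P_{S'}z-r\|\le\max\{1,\ \Lambda/2,\ \gamma\Lambda-1\}\,\|x-r\|.$$

**Proof.** Assume $r=0$ and put $v=x-P_Sx$. By (4), $\|v-x/2\|\le\|x\|/2$ and $\|P_{S'}z-z/2\|\le\|z\|/2$. The first inequality gives $\|tx-mv\|\le\max\{t,m-t\}\|x\|$ for $t,m\ge0$. Using the second, we obtain

$$\begin{aligned}\|(1-\gamma)x+\gamma P_{S'}z\|&\le\big\|(1-\tfrac\gamma2)x-\tfrac{\gamma\Lambda}2v\big\|+\tfrac\gamma2\|x-\Lambda v\|\\&\le\max\big\{1,\ \tfrac{\gamma\Lambda}2+(1-\gamma),\ \tfrac{\gamma\Lambda}2-(1-\gamma),\ \gamma\Lambda-1\big\}\|x\|.\end{aligned}$$

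The two middle entries are at most $\max\{1,\Lambda/2\}$. $\square$

**Lemma 2.** *Let $t\in(0,2)$.*

*(i) For all $u\ge0$, we have $u-1\le(u/t)^{\kappa(t)}$.*

*(ii) If $0<k<\kappa(t)$, then $u-1>(u/t)^k$ for some $u>2$.*

**Proof.** For $t\le1$, (i) is clear and (ii) holds for large $u$. Let $t>1$ and $\theta=1/\kappa(t)$. For $u\ge1$, the weighted arithmetic–geometric mean inequality gives

$$u=\theta\,\frac{u-1}\theta+(1-\theta)\,\frac1{1-\theta}\ge t\,(u-1)^\theta.$$

This proves (i). Equality holds at $u=1/(1-\theta)>2>t$, which proves (ii). $\square$

**Lemma 3.** *Let $t_1<\dots<t_m$ and $b_1<\dots<b_m$, with $b_i<t_i$. There are weights $w_i>0$ such that $w_i(t_i-b_i)>w_j(t_i-b_j)$ whenever $j\ne i$.*

**Proof.** Choose $s_i\in(\max\{t_i,b_{i+1}\},t_{i+1})$. Set $w_1=1$ and define $w_{i+1}$ by $w_{i+1}(s_i-b_{i+1})=w_i(s_i-b_i)$. The slopes of the lines $t\mapsto w_i(t-b_i)$ increase strictly, and lines $i$ and $i+1$ cross at $s_i$. Since $t_1<s_1<t_2<s_2<\cdots$, line $i$ is strictly the highest at $t_i$. $\square$

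The next lemma is a variant of the standard recursion lemma of [12] in which single steps may expand.

**Lemma 4.** *Let $E_n,v_n\ge0$ satisfy $\operatorname{dens}(E_n)<d$ and $\operatorname{dens}(v_n)<\infty$. There is a constant $K$ with the following property. If $\varepsilon>0$, $u_n\ge0$ and*

$$u_{n+1}\le e^{E_n-d\alpha_n}u_n+\varepsilon v_n\quad\text{for all large } n,$$

*then $\limsup u_n\le K\varepsilon$.*

**Proof.** Write $S_{m,n}=\sum_{i=m}^n\alpha_i$. There are $K_0,d_0>0$ such that, for all $m\le n$,

$$\sum_{i=m}^n(E_i-d\alpha_i)\le K_0-d_0S_{m,n},\qquad\sum_{i=m}^nv_i\le K_0(1+S_{m,n}).$$

Iterating from a sufficiently large fixed $m$ gives

$$u_{n+1}\le e^{K_0}\Big(e^{-d_0S_{m,n}}u_m+\varepsilon\sum_{i=m}^ne^{-d_0S_{i+1,n}}v_i\Big).$$

For each integer $j\ge0$, the indices $i$ with $j\le S_{i+1,n}<j+1$ form an interval on which the $\alpha_i$ sum to at most $2$. The last sum is therefore at most $3K_0\sum_{j\ge0}e^{-d_0j}$. Now let $n\to\infty$. $\square$

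## 3. Main Results

We number the requirements as in [7]. Conditions (R1)–(R5) are standing assumptions, and (R6) is the condition under study.

- **(R1)** $A\ne0$ is bounded and linear, and $\Omega\ne\emptyset$.
- **(R2)** $C_n$, $Q_n$ and $f_n$ are given by (1) and (2), and $\partial c,\partial q$ are bounded on bounded sets.
- **(R3)** $h:X\to\mathbb R$ is differentiable and $\nabla h$ is $\varrho$-Lipschitz, where $\varrho\in[0,1)$.
- **(R4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\chi_n\ge0$ and $\chi_n\|x_n-x_{n-1}\|=o(\alpha_n)$.
- **(R5)** $\alpha_n+\beta_n+\gamma_n=1$, $\beta_n>0$ and $0<\underline\gamma:=\inf\gamma_n\le\sup\gamma_n<1$.
- **(R6)** $\sum(\phi_n-1+\psi_n)<\infty$ and $\sum(\phi_n^*-1+\psi_n^*)<\infty$.

As in the proof and the experiments of [7], the linearizations are taken at $\omega_n$. Our counterexamples have $\omega_n=x_n$.

---

**Algorithm 1** (IVTCQA with ceiling $T\in(0,\infty]$)

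**Initialization:** Choose $x_0,x_1\in X$, finite $\tau_1,\nu_1\in(0,T]$, $\delta,\mu\in(0,2)$, $\phi_n,\phi_n^*\ge1$ and $\psi_n,\psi_n^*\ge0$.

**Step 1.** $\omega_n=x_n+\chi_n(x_n-x_{n-1})$ and $\zeta_n=\omega_n-\tau_n\nabla f_n(\omega_n)$.

**Step 2.** $z_n=\zeta_n-\nu_n\nabla f_n(\zeta_n)$ and $\vartheta_n=P_{C_n}z_n$.

**Step 3.** $x_{n+1}=\alpha_n\nabla h(x_n)+\beta_nx_n+\gamma_n\vartheta_n$.

**Step 4.** Reading a quotient as $+\infty$ when its denominator vanishes, set

$$\tau_{n+1}=\min\Big\{\frac{2\delta f_n(\omega_n)}{\|\nabla f_n(\omega_n)\|^2},\ \phi_n\tau_n+\psi_n,\ T\Big\},\qquad\nu_{n+1}=\min\Big\{\frac{2\mu f_n(\zeta_n)}{\|\nabla f_n(\zeta_n)\|^2},\ \phi^*_n\nu_n+\psi^*_n,\ T\Big\}.$$

---

The method of [7] is the case $T=\infty$. It also contains the stopping test $\vartheta_n=\zeta_n$, which does not affect our negative results (Remark 1).

Let $s$ be the unique fixed point of $P_\Omega\circ\nabla h$. We use the notation

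$$d_n=(1-\varrho)\alpha_n,\qquad\hat\gamma_n=\frac{\gamma_n}{1-\alpha_n},\qquad y_n=(1-\hat\gamma_n)\omega_n+\hat\gamma_n\vartheta_n,$$

$$\sigma_n=\Big(\log\frac{\tau_n}{\tau_{n+1}}\Big)_+,\qquad\sigma_n^*=\Big(\log\frac{\nu_n}{\nu_{n+1}}\Big)_+,\qquad R_n=f_n(\omega_n)+\|\omega_n-\vartheta_n\|^2.$$

Step 3 can be written as $x_{n+1}-s=W_n+\alpha_n(\nabla h(s)-s)$, where

$$W_n=\alpha_n(\nabla h(x_n)-\nabla h(s))+(1-\alpha_n)(y_n-s)+\beta_n(x_n-\omega_n).\tag{5}$$

Consequently,

$$\|x_{n+1}-s\|^2\le\|W_n\|^2+2\alpha_nH_n,\qquad H_n:=\langle\nabla h(s)-s,\ x_{n+1}-s\rangle.\tag{6}$$

Since $\vartheta_n\in C_n$ and $P_{Q_n}A\omega_n\in Q_n$, we also have

$$c(\omega_n)\le\|\xi_n\|\sqrt{R_n},\qquad q(A\omega_n)\le\|\eta_n\|\sqrt{2R_n}.\tag{7}$$

We first observe that the two gradient steps combine into one relaxed projection.

**Proposition 1.** *If $q(A\omega_n)\le0$, then both gradients vanish and $z_n=\omega_n$. Otherwise $A^*\eta_n\ne0$, and we put*

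$$e_n=\frac{A^*\eta_n}{\|A^*\eta_n\|},\qquad D_n=\frac{q(A\omega_n)}{\|A^*\eta_n\|},\qquad p_n=\frac{\|\eta_n\|^2}{\|A^*\eta_n\|^2}.$$

*Then $\omega_n-D_ne_n$ is the projection of $\omega_n$ onto $A^{-1}Q_n$, and*

$$z_n=\omega_n-\Lambda_nD_ne_n,\qquad\Lambda_n=\frac{\tau_n}{p_n}+\frac{\nu_n}{p_n}\Big(1-\frac{\tau_n}{p_n}\Big)_+.\tag{8}$$

*The first quotient in Step 4 equals $\delta p_n$. The second equals $\mu p_n$ if $\tau_n<p_n$, and $+\infty$ otherwise.*

**Proof.** In the first case $A\omega_n\in Q_n$. In the second, $A^*\eta_n=0$ would make $A^{-1}Q_n\supset\Omega$ empty. With $\ell_n(x)=D_n+\langle e_n,x-\omega_n\rangle$, we have $A^{-1}Q_n=\{\ell_n\le0\}$ and

$$f_n=\frac{(\ell_n)_+^2}{2p_n},\qquad\nabla f_n=\frac{(\ell_n)_+}{p_n}e_n,\qquad\ell_n(\zeta_n)=\Big(1-\frac{\tau_n}{p_n}\Big)D_n.$$

All assertions follow. $\square$

**Lemma 5.** *We have $\tau_n\ge\underline\tau:=\min\{\tau_1,\delta/\|A\|^2\}$ and $\nu_n\ge\underline\nu:=\min\{\nu_1,\mu/\|A\|^2\}$. If both step size sequences are bounded, then $\sigma_n,\sigma_n^*$ are bounded, and there are $K_1,\epsilon_1>0$ such that, for $m\le n$ and $r\in\Omega$,*

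$$\sum_{i=m}^n\sigma_i\le K_1+\sum_{i=m}^n\Big(\phi_i-1+\frac{\psi_i}{\underline\tau}\Big),\qquad\sum_{i=m}^n\sigma^*_i\le K_1+\sum_{i=m}^n\Big(\phi^*_i-1+\frac{\psi^*_i}{\underline\nu}\Big),\tag{9}$$

$$\|y_n-r\|^2\le\|\omega_n-r\|^2-\epsilon_1R_n+K_1(\sigma_n+\sigma_n^*)\operatorname{dist}(\omega_n,\Omega)^2.\tag{10}$$

*The same holds if $Q_n$ is replaced by $Q$.*

**Proof.** The lower bounds follow from $\|\nabla f_n\|^2\le2\|A\|^2f_n$. For (9), sum the inequalities

$$\sigma_i=\log\frac{\tau_i}{\tau_{i+1}}+\Big(\log\frac{\tau_{i+1}}{\tau_i}\Big)_+\le\log\frac{\tau_i}{\tau_{i+1}}+\phi_i-1+\frac{\psi_i}{\underline\tau},$$

and argue in the same way for $\nu_i$.

For (10), we begin as in [7]. By (4), $\langle\nabla f_n(x),x-r\rangle\ge2f_n(x)$. Expanding the two gradient steps and using Step 4 gives

$$\|\vartheta_n-r\|^2\le\|\omega_n-r\|^2-2\tau_n(2-\delta e^{\sigma_n})f_n(\omega_n)-2\nu_n(2-\mu e^{\sigma_n^*})f_n(\zeta_n)-\|z_n-\vartheta_n\|^2.$$

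Since the step sizes are bounded and $2f_n(x)\le\|A\|^2\operatorname{dist}(x,\Omega)^2$, we have

$$R_n=O\big(f_n(\omega_n)+f_n(\zeta_n)+\|z_n-\vartheta_n\|^2\big),\qquad f_n(\omega_n)+f_n(\zeta_n)=O\big(\operatorname{dist}(\omega_n,\Omega)^2\big).$$

Also, $e^{\sigma_n}=1+O(\sigma_n)$, $e^{\sigma^*_n}=1+O(\sigma^*_n)$ and $\delta,\mu<2$. This proves (10) with $\vartheta_n$ in place of $y_n$. Convexity and $\hat\gamma_n\in[\underline\gamma,1]$ then give (10), with a smaller $\epsilon_1$. $\square$

We now give the convergence theorem. It contains the theorem of [7], since (R6) implies that the step sizes are bounded and that all four densities below are zero.

**Theorem 1.** *Suppose that $\{\tau_n\}$ and $\{\nu_n\}$ are bounded, as is the case when $T<\infty$, and that $\operatorname{dens}(\psi_n)=\operatorname{dens}(\psi_n^*)=0$. Put $a=\operatorname{dens}(\phi_n-1)$, $a^*=\operatorname{dens}(\phi_n^*-1)$ and $\gamma=\limsup\gamma_n$. If*

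$$\kappa(\gamma\delta)\,a+\kappa(\gamma\mu)\,a^*<1-\varrho,\tag{11}$$

*then $\{x_n\}$ converges strongly to $s$.*

**Proof.** Choose $\gamma'\in(\gamma,1)$ such that $k=\kappa(\gamma'\delta)$ and $k^*=\kappa(\gamma'\mu)$ satisfy $ka+k^*a^*<1-\varrho$. By Lemma 5, the sequence $E_n=k\sigma_n+k^*\sigma_n^*$ is bounded and has density less than $1-\varrho$. We claim that

$$\|y_n-s\|\le e^{E_n}\|\omega_n-s\|\tag{12}$$

once $n$ is so large that $\hat\gamma_n\le\gamma'$. This is clear if $q(A\omega_n)\le0$. Otherwise, Lemma 1 and Proposition 1 reduce the claim to $\max\{\Lambda_n/2,\gamma'\Lambda_n-1\}\le e^{E_n}$.

*Case 1: $\tau_n\ge p_n$.* Since $\tau_{n+1}\le\delta p_n$, we have $\Lambda_n=\tau_n/p_n\le\delta e^{\sigma_n}$. Thus $\Lambda_n/2\le e^{\sigma_n}$, and Lemma 2(i) gives $\gamma'\Lambda_n-1\le e^{k\sigma_n}$.

*Case 2: $\tau_n<p_n$.* Now $\Lambda_n$ is a convex combination of $1$ and $\nu_n/p_n$, and $\nu_{n+1}\le\mu p_n$. Hence $\Lambda_n\le\max\{1,\mu e^{\sigma_n^*}\}$, and the same argument applies with $\mu$ and $k^*$.

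This proves (12). Together with (5) and (R4), it yields

$$\|W_n\|\le e^{E_n-d_n}\|x_n-s\|+o(\alpha_n).\tag{13}$$

Since $\|x_{n+1}-s\|\le\|W_n\|+O(\alpha_n)$, Lemma 4 with $v_n=\alpha_n$ shows that $\{x_n\}$ is bounded. Then $\{\omega_n\}$ and $\{y_n\}$ are bounded, and $\|x_{n+1}-y_n\|=O(\alpha_n)$.

Put $u_n=\|x_n-s\|^2$. By (10),

$$\epsilon_1R_n\le u_n-u_{n+1}+O(\alpha_n+E_n).$$

Summing over intervals of indices shows that $\operatorname{dens}(R_n)<\infty$.

Suppose that $R_n\to0$ along a subsequence. By (7), (R2) and weak lower semicontinuity, all weak cluster points of $\omega_n$ along it lie in $\Omega$. Moreover, $x_{n+1}-\omega_n\to0$ along it, so (4) gives $\limsup H_n\le0$ along it. Consequently, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that every large $n$ satisfies $H_n\le\varepsilon$ or $R_n\ge\varepsilon'$. As $H_n$ is bounded and $\alpha_n\to0$, it follows that $\alpha_nH_n\le\varepsilon(\alpha_n+R_n)$ for large $n$. By (6) and (13),

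$$u_{n+1}\le e^{2E_n-2d_n}u_n+3\varepsilon(\alpha_n+R_n)\quad\text{for all large } n.$$

Lemma 4 gives $\limsup u_n\le3K\varepsilon$, with $K$ independent of $\varepsilon$. Hence $u_n\to0$. $\square$

The next two theorems use the familiar device of convex interpolation; see, for example, [13]. We first prescribe the triples $(e_n,D_n,p_n)$ and let the formulas of Proposition 1 generate a sequence. We then construct a function $q$ that is affine near each $Ax_n\notin Q$ and produces the prescribed triple there. By induction, the algorithm generates exactly this sequence, whichever subgradients are selected.

**Theorem 2.** *Let $T=\infty$. Fix any admissible $\varrho,\delta,\mu,\tau_1,\nu_1$ and sequences $\alpha_n,\beta_n,\gamma_n,\phi_n,\phi_n^*,\psi_n,\psi_n^*$. The following are equivalent:*

*(i) Condition (R6) holds.*

*(ii) On every problem, every run satisfying (R1)–(R5) converges strongly to $s$.*

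*If (R6) fails, there is an unbounded run with $X=\mathbb R$, $Y=\mathbb R^2$, $\Omega=\{0\}$ and $\chi_n=0$.*

**Proof.** Theorem 1 shows that (i) implies (ii). Suppose that (R6) fails. Take

$$Ax=(x,0),\qquad c(x)=\min\{x,0\}^2,\qquad\nabla h(x)=\varrho x+1-\varrho.$$

We shall arrange that $q(Ax)\le0$ exactly when $x\le0$, and that $e_n=1$ when $x_n>0$. The iteration then reads

$$x_{n+1}=\begin{cases}(1-d_n-\gamma_n/2)x_n+d_n,&x_n\le0,\\ x_n+d_n(1-x_n)-\pi_n,&x_n>0,\end{cases}\qquad\pi_n:=\gamma_n\Lambda_nD_n.\tag{14}$$

The slope in the first line lies in $(0,1)$.

Put $r_j=4^{-j}$. Whenever $x_n\in(r_{j+1},r_j]$, we prescribe $D_n=(x_n-r_{j+1})/2$. It remains to choose $p_n\ge1$. Every such choice preserves the lower bounds $\underline\tau,\underline\nu$ on the step sizes. By (8), $\pi_n$ is a continuous function of $p_n$ that tends to zero as $p_n\to\infty$ and takes each value only finitely often.

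*Step 1: the sequence.* Choose $N_j$ such that

$$d_n\le\min\{1,\underline\gamma\,\underline\tau\}\,r_j/16\quad\text{for all } n\ge N_j.$$

Take $x_1$ so negative that $x_n\le0$ for $n\le N_1$. From $N_1$ onward we proceed in stages $j=1,2,\dots$. Stage $j$ starts at an index $n\ge N_j$ with $x_n\le0$ and follows these rules.

(a) If $x_n\le0$, there is nothing to choose, and $x_n+d_n\le x_{n+1}\le d_n$.

(b) If $0<x_n<r_j/2$, choose $p_n\ge n$ with $\pi_n<d_n/4$. Then $x_n+d_n/2\le x_{n+1}\le r_j$.

(c) Let $r_j/2\le x_n\le r_j$, so that $D_n\ge r_j/8$. If $n\ge N_{j+1}$ and some $p_n\ge1$ gives $x_{n+1}<-j$, choose such a value and end the stage. Otherwise choose $p_n$ with $d_n<\pi_n<2d_n$. This is possible because $p_n=1$ gives $\pi_n\ge\underline\gamma\,\underline\tau r_j/8\ge2d_n$. For this choice,

$$0<x_{n+1}<x_n,\qquad p_n\ge\frac{\underline\gamma\,\underline\tau\, r_j}{16d_n}.$$

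All iterates of stage $j$ are at most $r_j$, so the rules cover every case.

We also require the positive iterates to be distinct. The maps in (a) are injective, so only countably many values of $x_{n+1}$ make the next positive iterate equal to an earlier one. These correspond to countably many values of $p_n$. In (b) and (c) the admissible values of $p_n$ contain an interval, so we can avoid them.

*Step 2: every stage ends.* Suppose that stage $j$ does not end. Since $\sum d_n=\infty$, the iterates are eventually positive and (c) occurs infinitely often. Rules (b) and (c) give $p_n\to\infty$. Hence, for each $K$ and all large $n$,

$$\tau_{n+1}\ge\min\{K,\ \tau_n+\underline\tau(\phi_n-1)+\psi_n\},$$

and the analogous inequality holds for $\nu_n$.

If $\sum(\phi_n-1+\psi_n)=\infty$, then $\tau_n\to\infty$, and the choice $p_n=1$ would give $\Lambda_n\ge\tau_n$. Otherwise $\{\tau_n\}$ is bounded and $\nu_n\to\infty$. The choice $p_n=\bar p:=1+2\sup\tau_i$ would then give $\Lambda_n\ge\nu_n/(2\bar p)$. In either case, (c) eventually permits $x_{n+1}<-j$, a contradiction. Thus every stage ends, and $\liminf x_n=-\infty$.

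*Step 3: the function $q$.* Let $I_j=\{n:r_{j+1}<x_n\le r_j\}$. This set contains the last index of stage $j$ and no index of a later stage, so it is nonempty and finite. For $n\in I_j$, put $b_n=x_n-D_n=(x_n+r_{j+1})/2$. Lemma 3 supplies positive weights with

$$w_nD_n>w_m(x_n-b_m)\quad\text{for distinct } m,n\in I_j.$$

For $j=1,2,\dots$ in turn, multiply the weights of $I_j$ by a common small factor so that

$$w_m\sqrt{p_m}\le1,\qquad w_m\le\tfrac12w_nD_n\quad(m\in I_j,\ n\in I_1\cup\dots\cup I_{j-1}).$$

Define

$$q(x,v)=\sup_{m:\,x_m>0}w_m\big(x-b_m+\sqrt{p_m-1}\,v\big).$$

This function is finite, convex and $1$-Lipschitz. Since $\inf b_m=0$, we have $q(x,0)\le0$ exactly when $x\le0$. Thus $\Omega=\{0\}$.

Let $n\in I_j$, and evaluate the terms of the supremum at $(x_n,0)$. Terms from $I_i$ with $i<j$ are negative. Terms from $I_i$ with $i>j$ are at most $w_nD_n/2$. The finitely many other terms from $I_j$ are less than $w_nD_n$. As all terms are $1$-Lipschitz, $q$ equals its $n$th term near $Ax_n$. Therefore $\eta_n=w_n(1,\sqrt{p_n-1})$, which gives the prescribed triple. $\square$

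In particular, the boundedness assumption cannot be removed from Theorem 1, even when $a=a^*=0$. We next show that the constants in (11) are optimal.

**Theorem 3.** *Fix $T\in(0,\infty]$ and admissible $\varrho,\delta,\mu,\alpha_n,\beta_n,\gamma_n$ with $\gamma_n\to\gamma$. Let $\psi_n=\psi_n^*=0$, $(\phi_n-1)/\alpha_n\to a$ and $(\phi_n^*-1)/\alpha_n\to a^*$, where $a,a^*\in[0,\infty)$ satisfy*

$$\kappa(\gamma\delta)\,a+\kappa(\gamma\mu)\,a^*>1-\varrho.$$

*Then there are a finite-dimensional problem and initial values $x_1,\tau_1,\nu_1$ such that, for $h=\frac\varrho2\|\cdot\|^2$ and $\chi_n=0$, the step sizes are bounded and $\|x_n\|\to\infty$. Moreover, $s=0$ is an interior point of $\Omega$.*

**Proof.** Let $X=\mathbb R^M$, with $M\ge3$ to be chosen, and let $c=0$. The iteration is

$$x_{n+1}=(1-d_n)x_n-\gamma_n\Lambda_nD_ne_n.\tag{15}$$

The ceiling will not affect any update, so we may assume $T<\infty$. The idea is to let both step sizes grow for a long time and then to spend them, one after the other, on steps that attain nearly the largest expansion allowed by Lemma 2.

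*Step 1: constants.* Choose $0<k<\kappa(\gamma\delta)$ and $0<k^*<\kappa(\gamma\mu)$ with $2\epsilon_0:=ka+k^*a^*-(1-\varrho)>0$. By Lemma 2(ii), there are $\lambda,\lambda^*>2$ and $\varepsilon\in(0,\frac14)$ such that

$$(1-\varepsilon)^3\gamma\lambda-1\ge(\lambda/\delta)^k,\qquad(1-\varepsilon)^3\gamma\lambda^*-1\ge(\lambda^*/\mu)^{k^*}.\tag{16}$$

Put $\lambda_0=8/\gamma$ and $B=\max\{\lambda,\lambda^*,\lambda_0\}/\min\{\delta,\mu\}$. Choose $L$ with

$$\epsilon_0L\ge1+2\log(2B^2),\qquad\max\{a,a^*\}L\ge4\log B.$$

Let $G=e^{(a+a^*+1)(L+1)}$, and choose $J\in\mathbb N$ with $\min\{\lambda/\delta,\lambda^*/\mu\}^J\ge G^2$. Choose $\nu_\circ,\tau_\circ>0$ with

$$G^3\nu_\circ\le T,\qquad G^3\tau_\circ\le\min\{\varepsilon,\delta\}\,\frac{\nu_\circ}{2B^3}.\tag{17}$$

Finally, choose $n_0$ such that, for $n\ge n_0$,

$$\gamma_n\ge(1-\varepsilon)\gamma,\qquad(2J+3)\alpha_n\le1,\qquad\frac a2\le\frac{\log\phi_n}{\alpha_n}\le a+1,\qquad\frac{a^*}2\le\frac{\log\phi^*_n}{\alpha_n}\le a^*+1,$$

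$$\phi_n^k(\phi_n^*)^{k^*}(1-d_n)(1-d_n^2)\ge e^{\epsilon_0\alpha_n}.\tag{18}$$

Set $\tau_1=\tau_\circ/\prod_{n<n_0}\phi_n$ and $\nu_1=\nu_\circ/\prod_{n<n_0}\phi^*_n$.

*Step 2: three kinds of steps.* We shall maintain

$$B^{-2}\le\tau_n/\tau_\circ\le G^2,\qquad B^{-2}\le\nu_n/\nu_\circ\le G^2\qquad(n\ge n_0).\tag{19}$$

Let $l\in\{\lambda,\lambda^*,\lambda_0\}$. Under (17) and (19), Proposition 1 gives the following effects of three choices of $p_n$. For the last row, note that $p_n\ge\nu_\circ/(2B^3)$, so $\tau_n\le\varepsilon p_n$ and $\phi_n\tau_n\le\delta p_n$.

| Choice | $p_n$ | $\Lambda_n$ | $\tau_{n+1}$ | $\nu_{n+1}$ |
|---|---|---|---|---|
| no cut | $2T/\min\{1,\delta,\mu\}$ | in $(0,1]$ | $\phi_n\tau_n$ | $\phi_n^*\nu_n$ |
| $\tau$-cut of strength $l$ | $\tau_n/l$ | $l$ | $\delta\tau_n/l$ | $\phi_n^*\nu_n$ |
| $\nu$-cut of strength $l$ | $\nu_n/l$ | $\ge(1-\varepsilon)l$ | $\phi_n\tau_n$ | $\mu\nu_n/l$ |

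For $n<n_0$ we use only the first row, which is valid there and leads to $(\tau_{n_0},\nu_{n_0})=(\tau_\circ,\nu_\circ)$. Write $\bar x_n=x_n/\|x_n\|$. The outcomes below follow from (15).

- A *drift* has no cut, $e_n=\bar x_n$ and $D_n=d_n^2(1-d_n)\|x_n\|$. It gives $x_{n+1}=(1-d_n)(1-\gamma_n\Lambda_nd_n^2)x_n$.
- A *flip* has $e_n=\bar x_n$, $D_n=(1-\varepsilon)\|x_n\|$, and either a $\tau$-cut of strength $\lambda$ or a $\nu$-cut of strength $\lambda^*$. By (16), it reverses the direction of $x_n$ and multiplies its norm by at least $(\lambda/\delta)^k$ or $(\lambda^*/\mu)^{k^*}$, respectively.
- A *turn* towards a unit vector $\mathbf u\perp x_n$ has a cut of strength $\lambda_0$, applied to $\tau$ if $a\ge a^*$ and to $\nu$ otherwise. Thus $\gamma_n\Lambda_n\ge4$. We take
$$e_n=\frac{\bar x_n-\mathbf u}{\sqrt2},\qquad D_n=\frac{\sqrt2(1-d_n)\|x_n\|}{\gamma_n\Lambda_n},$$
which gives $x_{n+1}=(1-d_n)\|x_n\|\mathbf u$.

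*Step 3: the sequence.* Let $\mathbf u_1,\mathbf u_2,\dots$ run periodically through the standard basis of $\mathbb R^M$, and let $x_1=\mathbf u_1$. We divide the indices into consecutive blocks. The iterates of block $j$ lie on $\mathbb R\mathbf u_j$, and its last step is a turn towards $\mathbf u_{j+1}$. The steps before the turn are as follows.

- In an odd block, make drifts until their weights $\alpha_n$, counted for $n\ge n_0$, first sum to at least $L$.
- In an even block, make flips with $\tau$-cuts while $\tau_n>\tau_\circ$. Then make flips with $\nu$-cuts while $\nu_n>\nu_\circ$. Allow at most $J$ flips of each kind.

Call an odd block together with the next block a *cycle*, with the first cycle starting at $n_0$. The weights $\alpha_n$ of a cycle sum to at most $L+1$. Hence the product of either sequence of growth factors over a cycle is at most $G$.

We verify (19) by induction, together with the claim that both ratios are at most $G$ at the start of each cycle. That claim bounds them by $G^2$ during the cycle. By the choice of $J$, each ratio is at most $1$ when its flips end, and so is at most $G$ at the start of the next cycle.

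For the lower bounds, a flip leaves the ratio that it cuts above $1/B$. The ratio not used for turns therefore never falls below $1/B$. The other ratio gains a factor of at least $e^{\max\{a,a^*\}L/2}\ge B^2$ during the drifts. It is thus at least $1/B$ after the first turn and after the flips, and at least $B^{-2}$ after the second turn. This proves (19).

Now consider

$$V_n=\|x_n\|\,\tau_n^k\,\nu_n^{k^*}\qquad(n\ge n_0).$$

By (18), a drift multiplies $V_n$ by at least $e^{\epsilon_0\alpha_n}$. A flip does not decrease it. A turn divides it by at most $2B^2$, because $k,k^*<2$. Hence each cycle multiplies $V_n$ by at least $e$. By (19), there is $\epsilon_2>0$ such that

$$\|x_m\|\ge\epsilon_2\,e^{(j-i)/2}\|x_n\|\quad\text{for } n\text{ in block } i,\ m\text{ in block } j>i.\tag{20}$$

The finitely many $n<n_0$ are covered by decreasing $\epsilon_2$. In particular, $\|x_n\|\to\infty$. The norms do not depend on $M$, so we may now fix $M\ge3$ with $\epsilon_2e^{(M-1)/2}>1/\varepsilon$.

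*Step 4: the function $q$.* Write

$$\ell_m(x)=D_m+\langle e_m,x-x_m\rangle=\langle e_m,x\rangle-b_m.$$

Each kind of step has $b_m\ge\varepsilon\|x_m\|$. If $n$ lies in block $i$ and $m$ in block $j>i$, then

$$\ell_m(x_n)<0.\tag{21}$$

Indeed, $e_m\in\operatorname{span}\{\mathbf u_j,\mathbf u_{j+1}\}$ is orthogonal to $x_n$ when $j-i\le M-2$. Otherwise (20) gives $\|x_n\|<\varepsilon\|x_m\|$.

Next, consider a single block. The function $t\mapsto\ell_m(t\bar x_m)$ is a positive multiple of $t-b_m'$, where $0<b_m'<\|x_m\|$. In particular, $\ell_m$ is negative on the half-axis opposite to $x_m$. Within the block, $b_m'$ increases strictly with $\|x_m\|$:

- In an odd block, each drift satisfies $b'_{m+1}<\|x_{m+1}\|\le(1-d_m)\|x_m\|\le b_m'$.
- In an even block the norms increase, the flips have $b_m'=\varepsilon\|x_m\|$, and the final turn has $b_m'\ge\|x_m\|/2$.

Lemma 3, applied on each half-axis, therefore gives positive weights such that

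$$w_nD_n>w_m\ell_m(x_n)\tag{22}$$

for distinct $m,n$ in the same block. Block by block, multiply the weights by a common factor so large that they are at least $1$ and that (22) also holds for all $m$ in earlier blocks. By (21), inequality (22) then holds for all $m\ne n$.

The numbers $p_n$ are bounded and $\underline p=\inf p_n>0$. Let $Y=\mathbb R^M\times\mathbb R$, $Ax=(x/\sqrt{\underline p},0)$ and

$$q(y,v)=\max\Big\{-1,\ \sup_m w_m\Big(\ell_m\big(\sqrt{\underline p}\,y\big)+\sqrt{p_m-\underline p}\;v\Big)\Big\}.$$

Since $b_m\to\infty$ and $w_m\ge1$, only finitely many terms exceed $-1$ on any bounded set. Thus $q$ is finite and convex, $\partial q$ is bounded on bounded sets, and $q(0)<0$. By (22), $q$ equals its $n$th term near $Ax_n$. Hence $A^*\eta_n=w_ne_n$, $\|\eta_n\|^2=w_n^2p_n$ and $q(Ax_n)=w_nD_n$, as prescribed. $\square$

**Remark 1.** The stopping test of [7] can be kept inactive in all our counterexamples by adding a coordinate $t$ to $X$. Let $A$ and $h$ ignore $t$, replace $c(x)$ by $c(x)+t^2$, and start from $t_1=1$. The old coordinates evolve as before, while the projection onto $C_n$ halves $t_n$. Thus $t_{n+1}=(\beta_n+\gamma_n/2)t_n>0$. For every $n$ we then have $\vartheta_n\ne\zeta_n$ and $x_n\notin\Omega$.

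## 4. Application to Signal Recovery

The experiments in [7] recover a sparse signal from an observation $b$ by solving the LASSO feasibility problem

$$\text{find } x\in\mathbb R^N\text{ with }\|x\|_1\le\varsigma\text{ and }Ax=b.\tag{23}$$

They use $c(x)=\|x\|_1-\varsigma$ and $Q_n=Q=\{b\}$, with

$$\alpha_n=\frac1{n+1},\qquad\gamma_n\to\frac45,\qquad\delta=\mu=0.3,\qquad\varrho=0.9,$$

$$\phi_n=1+\frac{22}{(n+1)^{1.1}},\qquad\phi_n^*=1+\frac{44}{(n+1)^{1.1}}.$$

For the general relaxed SFP with $T=\infty$, Theorem 2 shows that neither exponent $1.1$ can be lowered to $1$. With a finite ceiling, zero additive increments, and factors $1+a/(n+1)$ and $1+a^*/(n+1)$, Theorems 1 and 3 place the threshold at $a+a^*=1/10$. Problem (23) itself tolerates much more growth.

Call a function *polyhedral* if it is the maximum of finitely many affine functions. We use Hoffman's bound [14]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

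**Theorem 4.** *Let $X,Y$ be finite-dimensional, let $c$ be polyhedral, and let $\Omega$ be nonempty and bounded. Suppose either that $q$ is polyhedral, or that $Q=\{b\}$ and $Q_n$ is replaced by $Q$. If the step sizes are bounded, $\phi_n,\phi_n^*\to1$ and $\psi_n,\psi_n^*\to0$, then $x_n\to s$.*

**Proof.** Polyhedral functions have uniformly bounded subgradients, and $\|A\omega_n-b\|^2\le2R_n$ when $Q_n=\{b\}$. Hence (7) and Hoffman's bound give $\operatorname{dist}(\omega_n,\Omega)^2=O(R_n)$. Taking $r=P_\Omega\omega_n$ in (10), we find $\epsilon_3>0$ such that

$$\operatorname{dist}(y_n,\Omega)\le e^{F_n-3\epsilon_3}\operatorname{dist}(\omega_n,\Omega),\qquad F_n=\tfrac12K_1(\sigma_n+\sigma_n^*).$$

Put $\Delta_n=\operatorname{dist}(x_n,\Omega)$. Since $\Omega$ is bounded, $\operatorname{dist}(\nabla h(x_n),\Omega)\le\Delta_n+O(1)$. Convexity of the distance, Step 3 and (R4) give, for large $n$,

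$$\Delta_{n+1}\le(e^{F_n-3\epsilon_3}+\alpha_n)\Delta_n+O(\alpha_n)\le e^{F_n-2\epsilon_3}\Delta_n+O(\alpha_n).$$

By (9) and the hypotheses, $\sum_{i=m}^nF_i\le O(1)+\epsilon_3(n-m+1)$ uniformly in $m\le n$. Iteration therefore yields

$$\Delta_n=O(v_n),\qquad v_n:=\sum_{i=1}^ne^{-\epsilon_3(n-i)}\alpha_i.$$

We have $\alpha_n\le v_n\to0$, and summing geometric series gives $\operatorname{dens}(v_n)\le(1-e^{-\epsilon_3})^{-1}$.

It follows that $\{x_n\}$ is bounded, that $\limsup H_n\le0$, and that $\operatorname{dist}(\omega_n,\Omega)^2=o(v_n)$. With $u_n=\|x_n-s\|^2$, inequality (10) gives $\|y_n-s\|^2\le u_n+o(v_n)$. By (5), (6) and convexity of the squared norm, for each $\varepsilon>0$,

$$u_{n+1}\le(1-d_n)u_n+\varepsilon v_n\quad\text{for all large } n.$$

Lemma 4 with $E_n=0$ completes the proof. $\square$

If (23) is consistent, then $Ax-b$ lies in the range of $A$. Thus $2f_n/\|\nabla f_n\|^2$ is bounded wherever the residual is nonzero. The step sizes are therefore bounded if $T<\infty$, or if the residuals at $\omega_n$ and $\zeta_n$ vanish only finitely often. In either case, the exponent $1.1$ used in [7] may be replaced by any positive number.

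The last example shows that the limit $1$ in Theorem 4 cannot be replaced by a larger constant that is independent of the problem.

**Example 1.** Let $\phi_n=\phi>1$, $\phi_n^*=1$, $\psi_n=\psi_n^*=\chi_n=0$, $\tau_1=\delta\le1$, $\nu_1=1$ and $T=\infty$. Put $K=16/\underline\gamma$, choose $J\in\mathbb N$ with $\delta\phi^J\ge K$, and let $P=\max\{K/\delta,4J(K+1)\}$. On $X=\mathbb R$, take $h=c=0$, $Ax=(x,0)$ and

$$q(x,v)=\max\big\{|x|,\ 2|x|-1+2\sqrt{P-1}\,v\big\},$$

using the gradient of the second expression at ties. Then $\Omega=\{0\}$. We have $(p_n,D_n)=(P,|x_n|-\frac12)$ if $|x_n|\ge1$, and $(p_n,D_n)=(1,|x_n|)$ if $0<|x_n|<1$. As long as the iterates are nonzero, $\delta\le\tau_n\le\delta P$ and $\nu_n\le1$.

If $|x_n|\ge1$, then $\Lambda_n\le\min\{1,(\tau_n+1)/P\}$ and

$$|x_{n+1}|=(1-\alpha_n-\gamma_n\Lambda_n)|x_n|+\tfrac12\gamma_n\Lambda_n\ge\max\big\{\beta_n|x_n|,\ \tfrac12(1-\alpha_n)\big\}.$$

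Choose $n_0$ with $\alpha_n\le1/(4J)$ for $n\ge n_0$. Take $x_1$ so large that $|x_n|\ge2$ for $n\le n_0$.

Suppose that $n\ge n_0$ and $|x_n|\ge2$. While the iterates remain outside $(-1,1)$, the step size $\tau$ is nondecreasing and is below $K$ for at most $J$ steps. Each of those steps multiplies $|x|$ by at least $1-1/(2J)$, so together they cannot bring the iterate into $(-1,1)$. If $m>n$ is the first index with $|x_m|<1$, it follows that $\tau_m\ge K$ and $|x_m|\ge\frac14$. Therefore

$$|x_{m+1}|\ge(\gamma_m\tau_m-1)|x_m|\ge2.$$

By induction, $|x_n|\ge\frac14$ for all $n$, although the problem is polyhedral and the step sizes are bounded.

## 5. Conclusions

The summability condition of [7] is exactly the condition under which the IVTCQA converges on every consistent problem. When the step sizes are bounded, growth proportional to the viscosity weights becomes admissible. For convergent averaging weights, the threshold is $\kappa(\gamma\delta)a+\kappa(\gamma\mu)a^*=1-\varrho$. For bounded step sizes on polyhedral problems with a nonempty bounded solution set, growth factors tending to one suffice.

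Two questions are not settled here. We do not decide what happens on the critical line itself. In addition, all our counterexamples use the half-space relaxation of $Q$, so they give no lower bound for exact projections onto $Q$, or for problem (23) in particular.
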